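\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[title]{appendix}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pto}{\overset{p}{\to}}

\title{\bf A Short Proof of AR-sieve Bootstrap Validity\\
for High-dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bi, Shang, Yang and Zhu on the
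validity of the factor-based AR-sieve bootstrap for mean statistics. The existing
argument compares the bootstrap with a second one built from the unobserved
factors, through several infinite moving-average expansions. We instead sum the
fitted autoregression over time and apply two exact consequences of the
Yule--Walker equations. One bounds the boundary terms and the other identifies
the limiting variance. No earlier bootstrap theorem, Baxter inequality or complex
analysis is needed. For autoregressive order $p$, dimension $N$ and sample size
$T$, the condition $p^{11/2}(N^{-1/2}+T^{-1/2})\to0$ is relaxed to
$p^{2}(N^{-1/2}+T^{-1/2})\to0$. An example shows that the original statement
needs a restriction on the weight vector of the statistic. Its proof uses such a
restriction implicitly, and we work under a weaker one of sharp order.
\end{abstract}

\section{Introduction}\label{sec:intro}

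The autoregressive (AR) sieve bootstrap carries the resampling idea of
\citet{efron} over to time series by fitting an autoregression of growing order
and resampling its residuals. It goes back to \citet{kreiss} and was developed
for linear processes by \citet{buhlmann}. \citet{kpp} showed that, for the sample
mean, linearity can be replaced by weak dependence and a positive spectral
density. Vector and functional versions are due to \citet{mk} and \citet{papa}.
For high-dimensional data, \citet{bsyz} extract a few factors by the method of
\citet{lyb} and run the sieve on the estimated factors. Their main result,
Theorem~4.1, says that this procedure consistently estimates the law of a linear
functional of the mean of the common component.

The goal of this paper is to simplify the proof of that theorem. The argument of
\citet{bsyz}, the only one known to us, couples the actual bootstrap with an
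infeasible bootstrap based on the true factors. The infeasible one is handled by
the general theorem of \citet{mk}, and the loading error by the rates of
\citet{lyb}. The coupling then calls for comparisons among four sequences of
moving-average coefficients. These rest on the inequality of \citet{baxter}, a
zero-free region for the AR polynomials, and Cauchy estimates on a circle of
radius $1+1/p$.

For a mean, none of these comparisons is necessary. Summing the bootstrap
recursion over time turns the statistic into a sum of independent residuals,
multiplied by one $r\times r$ matrix, plus boundary terms. The boundary terms are
small because a Yule--Walker fit reproduces the sample variance. The variance of
the main term is correct because of the identity
\[
\beta\Omega\beta^\top=\Sigma_p+R\beta^\top+\beta R^\top .
\]
Here $\Omega$ is the long-run covariance of the factors, $\Sigma_p$ is their
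order-$p$ prediction error covariance, and $\beta$ is the order-$p$ AR polynomial
evaluated at one. The remainder $R$ tends to zero by dominated convergence. We
also prove the required factor estimates directly. Beyond linear algebra and
elementary probability, we use only the ergodic theorem, the Berry--Esseen bound
and a classical central limit theorem for the unobserved factors.

Several of these ideas have earlier sources. Summing the recursion is the
Beveridge--Nelson device \citep{ps}, which \citet{park} applied to the sieve
bootstrap of an observed linear process. That is the closest precedent for our
approach. The matrix equation behind the variance bound is the one behind the
stability of Yule--Walker fits \citep{whittle}. Working from the eigenvector
equation with a random rotation is standard in factor analysis \citep{baing}.
Consistency of autoregressive spectral estimates goes back to \citet{berk}; see
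also \citet{dhl}. The displayed identity is elementary and is related to classical
formulas for orthogonal polynomials on the unit circle \citep{simon}, so we claim
no priority for it. Our contribution is to use it in place of Baxter's inequality
and to combine these ingredients so that the coupling disappears.

Two points about the statement should be made at the outset. First, the original
theorem restricts the weight vector $c$ only through its product with the loading
matrix, and in that form it is false. We give a counterexample and supply a
condition of sharp order, which includes the vectors covered by the original
argument. Second, we keep the invertibility requirement that \citet{bsyz} impose
on the factors in their Section~2, and we list it among the assumptions. All our
other hypotheses follow from theirs.

Section~\ref{sec:rep} sets out the model, and Section~\ref{sec:boot} recalls the
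procedure. Section~\ref{sec:theory} states the results and
Section~\ref{sec:concl} concludes. The theorems are proved in
Appendix~\ref{app:proofs}. Appendix~\ref{app:ass} compares the two sets of
assumptions, and Appendix~\ref{app:lemmas} proves the four auxiliary lemmas.

\section{Factor model and AR-sieve representation}\label{sec:rep}

We observe $y_1,\dots,y_T\in\mathbb R^N$ from the model
\begin{equation}\label{model}
y_t=Qf_t+u_t ,
\end{equation}
with a nonrandom $N\times r$ loading matrix $Q$, centered stationary factors
$f_t\in\mathbb R^r$ and white noise $u_t$. Write
\[
\Gamma(k)=\E f_{t+k}f_t^\top,\qquad
W(\omega)=\frac1{2\pi}\sum_{k\in\mathbb Z}\Gamma(k)e^{-ik\omega},\qquad
\Omega=\sum_{k\in\mathbb Z}\Gamma(k).
\]
These series converge absolutely under the mixing condition below.

Let $e_t$ be the error of the best linear prediction of $f_t$ from its whole
past, and let $\Sigma_e$ be its covariance. When only $p$ lags are used, the
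error is
\[
e_{t,p}=f_t-\sum_{l=1}^pA_{l,p}f_{t-l}=\sum_{l=0}^pB_lf_{t-l},
\qquad B_0=I_r,\quad B_l=-A_{l,p},
\]
with covariance $\Sigma_p\preceq\Gamma(0)$. Projections onto increasing subspaces
converge, so
\begin{equation}\label{proj}
\E\|e_{t,p}-e_t\|^2\to0,\qquad \Sigma_p\to\Sigma_e\qquad(p\to\infty).
\end{equation}
Suppressing the dependence on $p$, put
\[
B=(B_0,\dots,B_p),\qquad \beta=\sum_{l=0}^pB_l,\qquad
\Pi=\big(\Gamma(m-l)\big)_{l,m=0}^p .
\]
Then $\Sigma_p=B\Pi B^\top$, and the Yule--Walker equations say that blocks
$1,\dots,p$ of $B\Pi$ vanish.

\section{Factor-based AR-sieve bootstrap}\label{sec:boot}

\subsection{Conditions on the factor model}

A process $\{\xi_t\}$ is $\psi$-mixing with coefficients at most $\psi(\cdot)$ if
\[
|\PP(U\cap U')-\PP(U)\PP(U')|\le\psi(h)\PP(U)\PP(U')
\]
for all $t$, all $h\ge1$, $U\in\sigma(\xi_s:s\le t)$ and
$U'\in\sigma(\xi_s:s\ge t+h)$.

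\begin{assumption}\label{as:model}
In \eqref{model}, the number $r$, the law of $\{f_t\}$, and the $k_0$ and
$\psi(\cdot)$ below do not depend on $N$ or $T$.
\begin{enumerate}
\item[(i)] $\{f_t\}$ is strictly stationary with $\E f_t=0$ and
$\E\|f_t\|^4<\infty$. The centered white noise $\{u_t\}$ is independent of
$\{f_t\}$, and its covariance $\Sigma_u$ has uniformly bounded eigenvalues.
\item[(ii)] $Q^\top Q=NI_r$, and $M_f=\sum_{k=1}^{k_0}\Gamma(k)\Gamma(k)^\top$ is
positive definite.
\item[(iii)] $\{y_t\}$ and $\{f_t\}$ are $\psi$-mixing with coefficients at most
$\psi(\cdot)$, where $\sum_{h\ge1}\psi(h)^{1/2}<\infty$.
\end{enumerate}
\end{assumption}

\subsection{The bootstrap procedure}

The procedure of \citet{bsyz}, with $r$ known and $T'=T-p$, has four steps.

\medskip\noindent\textbf{Step 1:} Loadings. Form
\[
\wt\Gamma_y(k)=\frac1{T-k}\sum_{t=1}^{T-k}(y_{t+k}-\bar y)(y_t-\bar y)^\top,
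\qquad
\wt L=\sum_{k=1}^{k_0}\wt\Gamma_y(k)\wt\Gamma_y(k)^\top .
\]
The columns of $\wh Q$ are orthogonal eigenvectors of length $\sqrt N$ for the $r$
largest eigenvalues of $\wt L$. Thus $\wt L\wh Q=\wh Q\wh\Lambda$, with
$\wh\Lambda$ diagonal and its entries in decreasing order.

\medskip\noindent\textbf{Step 2:} Factors. Set $\wh f_t=N^{-1}\wh Q^\top y_t$.

\medskip\noindent\textbf{Step 3:} Resampling. Fit a VAR($p$) to $\{\wh f_t\}$ by
Yule--Walker, obtaining $\wh A_{1,p},\dots,\wh A_{p,p}$. Draw $e_t^*$
independently and uniformly from the $T'$ centered residuals, and generate
$f_t^*=\sum_{l=1}^p\wh A_{l,p}f^*_{t-l}+e_t^*$.

\medskip\noindent\textbf{Step 4:} Bootstrap data. Set $y_t^*=\wh Qf_t^*$.

\begin{remark}\label{rem:conv}
In Step~3 the sample autocovariances may have divisor $T$ or $T-k$, with or
without mean correction. The series $\{f_t^*\}$ may be the stationary solution, or
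may be started from $p$ data-determined values ending at a time $t_0\le p$. The
proof of Theorem~\ref{thm:main} covers all these conventions.
\end{remark}

\section{Asymptotic theory}\label{sec:theory}

\subsection{Regularity assumptions}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, and $d_K$ for the Kolmogorov distance. Constants $C$ do not depend
on $N,T,p$. The symbols $\E^*$, $\Cov^*$ and $\mathcal L^*$ denote expectation,
covariance and law given the data.

\begin{assumption}[Invertibility]\label{as:inv}
For some $\lambda>0$, $2\pi W(\omega)\succeq\lambda I_r$ for every $\omega$.
\end{assumption}

\begin{assumption}\label{as:rate}
As $T\to\infty$, the nonrandom sequences $N$ and $p$ tend to infinity and
$p^2\delta\to0$, where $\delta=N^{-1/2}+T^{-1/2}$.
\end{assumption}

Appendix~\ref{app:ass} derives these assumptions from the conditions of
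\citet{bsyz}.

\subsection{Validity for mean statistics}

Let $\bar f$ and $\bar f^*$ be the averages of $f_t$ and $f_t^*$ over
$t=p+1,\dots,T$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model}, \ref{as:inv} and \ref{as:rate} hold. Let
$c=c_T\in\mathbb R^N$ be nonrandom, with $Q^\top c\ne0$ and
\begin{equation}\label{ccond}
c^\top\Sigma_uc=o\big(T\|Q^\top c\|^2\big).
\end{equation}
Then
\begin{equation}\label{concl}
d_K\Big(\mathcal L^*\big(\sqrt{T'}\,c^\top\wh Q(\bar f^*-\E^*\bar f^*)\big),\
\mathcal L\big(\sqrt{T'}\,c^\top Q(\bar f-\E\bar f)\big)\Big)\pto0 .
\end{equation}
\end{theorem}

Condition \eqref{ccond} says that the noise-to-signal ratio of the scalar series
$c^\top y_t$ is $o(T)$. In the setting of \citet{bsyz}, where $\|Q^\top c\|$ stays
away from zero and infinity, it holds whenever $\|c\|=o(\sqrt T)$. This includes
the cross-sectional average and single coordinates of the series.

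The original statement has no such condition. Its proof, in bounding the term
called $\mathcal M_2$, uses $\|c^\top(\wh Q-Q)\|^2=O_P(1/T)$. The loading rate
$\|\wh Q-Q\|=O_P(\sqrt{N/T})$ quoted there gives this when $\|c\|=O(N^{-1/2})$.
The next result shows that a condition is necessary, and that $o$ cannot be
replaced by $O$ in \eqref{ccond}.

\begin{proposition}\label{prop:sharp}
There are a model and vectors $c$ satisfying all the hypotheses of Theorem~4.1 of
\citet{bsyz}, including invertibility, for which $Q^\top c=1$,
$c^\top\Sigma_uc=T$, and \eqref{concl} fails.
\end{proposition}

\subsection{Consistency for autocovariance matrices}

The same lemmas give the autocovariance result of \citet[Theorem~4.2]{bsyz}, under
a rate condition on $p$, which their proof also uses. It is not needed for
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:acf}
Let Assumptions~\ref{as:model}, \ref{as:inv} and \ref{as:rate} hold, and let $M_f$
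be diagonal with strictly decreasing entries. Choose the signs of the columns of
$\wh Q$ so that $Q^\top\wh Q$ has nonnegative diagonal. Then the stationary
bootstrap series satisfies $\Cov^*(f^*_{t+k},f^*_t)\pto\Gamma(k)$ for each fixed
$k$.
\end{theorem}

\section{Conclusions and discussions}\label{sec:concl}

The bootstrap mean depends on the fitted autoregression, to first order, only
through the sum of its coefficients and the residual distribution. Treating these
two objects directly gives a shorter proof and permits a larger order $p$. The
factor estimation step enters the sieve only through the mean-square bound
\eqref{close}, so Lemmas~\ref{lem:fit} and~\ref{lem:var} apply to any factor
estimator with that accuracy. Like the original proof, ours does not treat
non-invertible factors, weak factors or a data-driven order.

\begin{appendices}

\section{Proofs of the main results}\label{app:proofs}

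Statements involving inverses of random matrices are understood on events whose
probability tends to one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescaling $c$ does not change $d_K$, so assume that $a=Q^\top c$ has unit length.
Put $\sigma^2=a^\top\Omega a$. Since $\Omega=2\pi W(0)$, we have
$\lambda\le\sigma^2\le\|\Omega\|$. We show that both laws in \eqref{concl}
approach $\mathcal N(0,\sigma^2)$.

\smallskip\emph{The sampling law.} A centered, square-integrable, strictly
stationary real sequence whose uniform mixing coefficients satisfy
$\sum\phi(h)^{1/2}<\infty$ obeys the central limit theorem, with variance the sum
of its autocovariances (\citealp{ibragimov}; \citealp[Theorem~20.1]{billingsley}).
As $\phi\le\psi$, the Cram\'er--Wold device gives
$\sqrt{T'}\bar f\Rightarrow\mathcal N(0,\Omega)$. Passing to subsequences along
which the unit vector $a$ converges, we obtain
$d_K(\mathcal L(\sqrt{T'}a^\top\bar f),\mathcal N(0,\sigma^2))\to0$.

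\smallskip\emph{Change of coordinates.} Put
\begin{equation}\label{coord}
H=N^{-1}Q^\top\wh Q,\qquad x_t=H^{-\top}\wh f_t,\qquad
x_t^*=H^{-\top}f_t^*,\qquad \wh a=H\wh Q^\top c .
\end{equation}
By Lemma~\ref{lem:factor}, $H$ is invertible, $\wh a=a+o_P(1)$, and
\begin{equation}\label{close}
\frac1T\sum_{t=1}^T\|x_t-f_t\|^2=O_P(\delta^2).
\end{equation}
An invertible linear transformation of a series conjugates its Yule--Walker
coefficients and transforms its residuals by the same map. Hence $\{x_t^*\}$ is
exactly the sieve bootstrap of $\{x_t\}$. From now on all fitted quantities and
the draws $e_t^*$ refer to $\{x_t\}$. In particular $\wh B_0=I_r$,
$\wh B_l=-\wh A_{l,p}$, $\wh\beta=\sum_{l=0}^p\wh B_l$, and $\wh\Sigma_e$ is the
covariance of $e_t^*$ given the data. With $z_t=x_t^*-\E^*x_t^*$, the bootstrap
statistic is
\[
Z^*=\frac1{\sqrt{T'}}\sum_{t=p+1}^T\wh a^\top z_t .
\]
Lemmas~\ref{lem:pop} and~\ref{lem:fit} give $\wh\beta=\beta+o_P(1)$ and
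\begin{equation}\label{inputs}
\|\wh\beta^{-1}\|=O_P(1),\qquad
\wh\beta^{-1}\wh\Sigma_e\wh\beta^{-\top}\pto\Omega,\qquad
\sum_{l=0}^p\|\wh B_l\|=O_P(\sqrt p).
\end{equation}

\smallskip\emph{Summing the recursion.} Since $\sum_{l=0}^p\wh B_lz_{t-l}=e_t^*$
for $t>p$,
\[
\wh\beta\sum_{t=p+1}^Tz_t
=\sum_{t=p+1}^Te_t^*+\sum_{l=1}^p\wh B_l\sum_{t=p+1}^T(z_t-z_{t-l}).
\]
After cancellation each inner sum has at most $2p$ terms, and
$\max_{1\le t\le T}\E^*\|z_t\|^2=O_P(1)$ by Lemma~\ref{lem:var}. Minkowski's
inequality and \eqref{inputs} therefore yield, with $w=\wh\beta^{-\top}\wh a$,
\[
Z^*=Y^*+\rho^*,\qquad Y^*=\frac1{\sqrt{T'}}\sum_{t=p+1}^Tw^\top e_t^*,\qquad
\E^*\rho^{*2}=O_P(p^3/T)=o_P(1).
\]

\smallskip\emph{Normal approximation.} Given the data, the variables
$w^\top e_t^*$ are i.i.d.\ and centered. Their variance is
$\wh\sigma^2=w^\top\wh\Sigma_ew=\sigma^2+o_P(1)$ by \eqref{inputs}, and they are
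bounded by a number $K=o_P(\sqrt T)$ by Lemma~\ref{lem:fit}(iii). For such
variables the Berry--Esseen theorem \citep[Section~XVI.5]{feller} gives
\[
d_K\big(\mathcal L^*(Y^*),\mathcal N(0,\wh\sigma^2)\big)
\le\frac{CK}{\wh\sigma\sqrt{T'}}=o_P(1).
\]
Since $\sigma^2\ge\lambda$, we may replace $\wh\sigma$ by $\sigma$. Finally,
Chebyshev's inequality shows that, for every $\eta>0$,
\[
d_K\big(\mathcal L^*(Z^*),\mathcal N(0,\sigma^2)\big)
\le d_K\big(\mathcal L^*(Y^*),\mathcal N(0,\sigma^2)\big)
+\frac\eta{\sqrt\lambda}+\frac{\E^*\rho^{*2}}{\eta^2}
=\frac\eta{\sqrt\lambda}+o_P(1).
\]
This proves \eqref{concl}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $r=k_0=1$, $N=T$, $p=\lfloor\log T\rfloor$ and $Q=(1,\dots,1)^\top$. Let
$\{f_t\}$ be the stationary Markov chain on $\{-1,1\}$ that keeps its sign with
probability $3/4$. Let $u_t=\zeta_tv$, where $v\perp Q$ is a unit vector and the
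$\zeta_t$ are independent fair signs, independent of $\{f_t\}$. Then
$\Gamma(k)=2^{-|k|}$, so $f_t=f_{t-1}/2+e_t$, $M_f=1/4$ and $\Omega=3$. The Markov
property gives $\psi(h)\le2^{-h}$. The remaining hypotheses on the model are
immediate or are verified in the last paragraph of Appendix~\ref{app:ass}. Put
$c_0=Q/N$ and $c=c_0+\sqrt Tv$, so that $Q^\top c=1$ and $c^\top\Sigma_uc=T$.

Let $\gamma_{\zeta f}$ be the sample covariance of $\zeta_{t+1}$ with $f_t$,
computed as in Step~1, and define $\gamma_{ff},\gamma_{f\zeta},\gamma_{\zeta\zeta}$
likewise. Then $\gamma_{ff}\pto1/2$, and the other three are $O_P(T^{-1/2})$. The
products $\zeta_{t+1}f_t$ are independent fair signs, so
$\sqrt T\gamma_{\zeta f}\Rightarrow Z\sim\mathcal N(0,1)$. The data lie in the
plane with orthonormal basis $(Q/\sqrt N,v)$, in which
\[
\wt\Gamma_y(1)=\begin{pmatrix}N\gamma_{ff}&\sqrt N\gamma_{f\zeta}\\
\sqrt N\gamma_{\zeta f}&\gamma_{\zeta\zeta}\end{pmatrix}.
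\]
Thus $\wt L_{21}=N^{3/2}\gamma_{\zeta f}\gamma_{ff}+O_P(\sqrt N/T)$,
$\wt L_{22}=O_P(N/T)$ and $\wh\Lambda=N^2(1/4+o_P(1))$. The second row of the
eigenvector equation gives
\[
\kappa:=\frac{c^\top\wh Q}{c_0^\top\wh Q}
=1+\sqrt{NT}\,\frac{\wt L_{21}}{\wh\Lambda-\wt L_{22}}
=1+2\sqrt T\gamma_{\zeta f}+o_P(1)\Rightarrow1+2Z .
\]
The bootstrap statistic for $c$ is $\kappa$ times that for $c_0$, and the two have
the same target law. Theorem~\ref{thm:main} applies to $c_0$. So on the event
$|\kappa|>2$, whose probability has a positive limit, the distance in
\eqref{concl} is at least $d_K(\mathcal N(0,4),\mathcal N(0,1))-o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acf}]
We use the notation of the proof of Lemma~\ref{lem:var}. By \eqref{lyap} and
$F^j\to0$, we have $V=\sum_{j\ge0}F^jJSJ^\top(F^j)^\top$. The bootstrap covariance
$V^*$ of $(x_t^*,\dots,x^*_{t-p+1})$ is the same series with $\wh\Sigma_e$ in
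place of $S$. The two sets of Yule--Walker equations give
$S-\Sigma_p=\wh B(\wh\Pi-\Pi)B^\top=o_P(1)$. Hence
$-\eta S\preceq\wh\Sigma_e-S\preceq\eta S$ for some $\eta=o_P(1)$, and so
$-\eta V\preceq V^*-V\preceq\eta V$. Restricting to blocks $0$ and $k$ shows that
$\Cov^*(x^*_{t+k},x_t^*)=\wh\Gamma(k)+o_P(1)\pto\Gamma(k)$.

Multiplying $\wt L\wh Q=\wh Q\wh\Lambda$ by $N^{-3}Q^\top$ and using \eqref{Lconv}
gives $M_fH=HM_f+o_P(1)$. The off-diagonal entries of $H$ therefore tend to zero.
Lemma~\ref{lem:factor} and the sign convention imply $H\pto I_r$. Since
$f_t^*=H^\top x_t^*$, the result follows.
\end{proof}

\section{Discussion of the assumptions}\label{app:ass}

\textbf{Assumption~\ref{as:model}.} This follows from Assumption~3.1 of
\citet{bsyz}, read with a fixed factor process and a common mixing bound, and with
autocovariances oriented as in Step~1. Their fourth-moment condition on $y_t$
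implies ours, because $f_t=\E(N^{-1}Q^\top y_t\mid f_t)$. Theorem~\ref{thm:main}
does not need $M_f$ to be diagonal or to have distinct eigenvalues.

\medskip\noindent\textbf{Assumption~\ref{as:inv}.} Section~2 of \citet{bsyz}
requires $\Sigma_e$ to have full rank and the Wold representation to be invertible
in the sense of \citet{bd}. That is, $f_t=\sum_{l\ge1}A_lf_{t-l}+e_t$ with
$\sum\|A_l\|<\infty$. Writing $A(\omega)=I_r-\sum_lA_le^{-il\omega}$, we get
$2\pi A(\omega)W(\omega)\overline{A(\omega)}^\top=\Sigma_e$. So
Assumption~\ref{as:inv} holds with
$\lambda=\lambda_{\min}(\Sigma_e)/(1+\sum\|A_l\|)^2$. The same lower bound is
stated as their Lemma~4.1 and is used throughout their proof. It does rely on
invertibility: the mixing process $f_t=\zeta_t+\zeta_{t-1}$, with independent fair
signs $\zeta_t$, has $W(\pi)=0$.

\medskip\noindent\textbf{Assumption~\ref{as:rate}.} This is weaker than their
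condition $p^{11/2}\delta\to0$.

\medskip\noindent\textbf{Conditions that are not needed.} Their remaining
hypotheses on the model follow from the above. Monotonicity of mixing coefficients
and $\sum\psi(h)^{1/2}<\infty$ allow us to take $\psi(h)=O(h^{-2})$ with
$\sum h\psi(h)<\infty$. Then \eqref{cov} gives $\sum(1+|k|)\|\Gamma(k)\|_F<\infty$.
The bounded, positive spectral density makes the factors purely nondeterministic
of full rank and gives $\Omega\succ0$. The empirical distribution of $\{e_t\}$
converges by the ergodic theorem. Finally, they assume that the Yule--Walker
estimates $\wt A_{l,p}$ from the true factors satisfy
$p^2\sum_l\|\wt A_{l,p}-A_{l,p}\|_F=O_P(1)$. By Lemma~\ref{lem:fit} with $x_t=f_t$,
the left side is $O_P(p^4\delta)$, which tends to zero under their rate condition.

\section{Auxiliary lemmas and proofs}\label{app:lemmas}

Assumptions~\ref{as:model}, \ref{as:inv} and \ref{as:rate} are in force. Let
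$\{\xi_t\}$ be either $\{y_t\}$ or $\{f_t\}$. If $X$ and $Y$ are integrable
functions of $(\xi_s)_{s\le t}$ and $(\xi_s)_{s\ge t+h}$ respectively, then
\begin{equation}\label{cov}
|\E XY-\E X\,\E Y|\le\psi(h)\,\E|X|\,\E|Y| .
\end{equation}
For simple functions this is immediate from the definition, and monotone
approximation of positive and negative parts gives the general case. If each
matrix $Z_t$ is a function of $\xi_t,\dots,\xi_{t+k}$, it follows that
\begin{equation}\label{mom}
\E\Big\|\frac1n\sum_{t=1}^n(Z_t-\E Z_t)\Big\|_F^2
\le\frac{C(k+1)}n\max_t\E\|Z_t\|_F^2 .
\end{equation}
Indeed, expand the square entrywise, and use Cauchy--Schwarz for pairs with
$|s-t|\le k$ and \eqref{cov} for the others.

\subsection{Estimation of the factor model}

\begin{lemma}\label{lem:factor}
In the notation of \eqref{coord}, $HH^\top=I_r+O_P(1/T)$ and \eqref{close} holds.
If $a=Q^\top c$ has unit length and \eqref{ccond} holds, then $\wh a=a+o_P(1)$.
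\end{lemma}

\begin{proof}
Let $D$ be a nonrandom matrix with $N$ rows, and put $s_D^2=\E\|D^\top y_t\|^2$.
We have $\E\|y_t\|^2\le CN$. For $1\le k\le k_0$, \eqref{cov} gives
$\E\|D^\top y_{t+k}\|^2\|y_t\|^2\le CNs_D^2$, and
$\E y_{t+k}y_t^\top=Q\Gamma(k)Q^\top$. Hence \eqref{mom} yields
\begin{equation}\label{Dbound}
\big\|D^\top\big(\wt\Gamma_y(k)-Q\Gamma(k)Q^\top\big)\big\|_F
=O_P\big(s_D\sqrt{N/T}\big).
\end{equation}
The three mean-correction terms in $D^\top\wt\Gamma_y(k)$ are included in this
bound. Each is an average of $D^\top y_t$ times an average of $y_t^\top$, and so is
$O_P(s_D\sqrt N/T)$ by \eqref{mom}.

Taking $D=I_N$ gives $\|\wt\Gamma_y(k)\|=O_P(N)$ and, with Weyl's inequality,
\begin{equation}\label{Lconv}
\|\wt L-NQM_fQ^\top\|=o_P(N^2),\qquad \|\wh\Lambda^{-1}\|=O_P(N^{-2}).
\end{equation}
If instead $D^\top Q=0$, then $s_D=\|\Sigma_u^{1/2}D\|_F$, and \eqref{Dbound}
bounds $D^\top\wt\Gamma_y(k)$ itself. From $\wh Q=\wt L\wh Q\wh\Lambda^{-1}$ we get
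\begin{equation}\label{perp}
\|D^\top\wh Q\|_F
\le\sum_{k=1}^{k_0}\|D^\top\wt\Gamma_y(k)\|_F\,\|\wt\Gamma_y(k)\|\,\sqrt N\,
\|\wh\Lambda^{-1}\|
=O_P\big(\|\Sigma_u^{1/2}D\|_F/\sqrt T\big).
\end{equation}

Let $P=I_N-QQ^\top/N$ and $G=P\wh Q$, so that $\wh Q=QH+G$ and $Q^\top G=0$. By
\eqref{perp} with $D=P$, $\|G\|_F^2=O_P(N/T)$. Thus
$H^\top H=I_r-G^\top G/N=I_r+O_P(1/T)$, and the same holds for $HH^\top$. Next,
\[
x_t-f_t=N^{-1}Q^\top u_t+N^{-1}H^{-\top}G^\top u_t .
\]
Averaged over $t$, the squared norm of the first term is $O_P(1/N)$. That of the
second is $N^{-2}O_P(N/T)O_P(N)=O_P(1/T)$. This proves \eqref{close}. Finally,
\[
\wh a=HH^\top a+H\wh Q^\top Pc,\qquad
\|\Sigma_u^{1/2}Pc\|\le\|\Sigma_u^{1/2}c\|+C/\sqrt N=o(\sqrt T),
\]
so \eqref{perp} with $D=Pc$ gives $\wh a=a+o_P(1)$.
\end{proof}

\subsection{The AR-sieve approximation}

Integrating Assumption~\ref{as:inv} against a trigonometric polynomial gives
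$\Pi\succeq\lambda I$ for every $p$. Hence
$\Gamma(0)\succeq\Sigma_p\succeq\lambda BB^\top\succeq\lambda I_r$, and
\begin{equation}\label{basic}
\Sigma_e\succeq\lambda I_r,\qquad \|B\|_F\le C,\qquad
\sum_{l=0}^p\|B_l\|\le C\sqrt p .
\end{equation}

\begin{lemma}\label{lem:pop}
As $p\to\infty$, $\beta$ is eventually invertible, $\|\beta^{-1}\|=O(1)$, and
$\beta^{-1}\Sigma_e\beta^{-\top}\to\Omega$.
\end{lemma}

\begin{proof}
Put
\[
g(j)=\E e_{0,p}f_{-j}^\top=\sum_{l=0}^pB_l\Gamma(j-l),\qquad R=\sum_{j>p}g(j).
\]
Then $\sum_{j\in\mathbb Z}g(j)=\beta\Omega$, and $g(1)=\dots=g(p)=0$ by the
Yule--Walker equations. The lag-$h$ autocovariance of $\{e_{t,p}\}$ is
$\sum_{m=0}^pg(h+m)B_m^\top$. Its sum over all $h\in\mathbb Z$ is
$\beta\Omega\beta^\top$. Its sum over $h\ge1$ is $R\beta^\top$, because
$\sum_{j>m}g(j)=R$ for each $m=0,\dots,p$. Separating zero, positive and negative
lags gives
\begin{equation}\label{identity}
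\beta\Omega\beta^\top=\Sigma_p+R\beta^\top+\beta R^\top .
\end{equation}
For fixed $j\ge1$, $g(p+j)=\E(e_{0,p}-e_0)f_{-p-j}^\top\to0$ by \eqref{proj}. Also,
$e_{0,p}$ is a function of $f_{-p},\dots,f_0$, so \eqref{cov} gives
$\|g(p+j)\|_F\le\psi(j)\E\|f_0\|^2$. By dominated convergence, $R\to0$.

Taking traces in \eqref{identity} gives
$\lambda\|\beta\|_F^2\le\tr\Gamma(0)+2\|R\|_F\|\beta\|_F$, so $\beta$ is bounded.
Then \eqref{identity} shows that $\beta\Omega\beta^\top\to\Sigma_e\succ0$. Hence
$\beta^{-1}$ exists eventually and is bounded, and the claim follows.
\end{proof}

For the last two lemmas, $x_1,\dots,x_T$ is any series satisfying \eqref{close}.
Let $\wh\Gamma(k)$ be its sample autocovariances, with
$\wh\Gamma(-k)=\wh\Gamma(k)^\top$, and let
$\wh\Pi=(\wh\Gamma(m-l))_{l,m=0}^p$. The fit $\wh B=(I_r,\wh B_1,\dots,\wh B_p)$ is
defined by the vanishing of blocks $1,\dots,p$ of $\wh B\wh\Pi$. The residuals are
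$\wh e_t=\sum_l\wh B_lx_{t-l}$ for $p<t\le T$. Their centered versions $\wt e_t$
have empirical covariance $\wh\Sigma_e$.

\begin{lemma}\label{lem:fit}
\begin{enumerate}
\item[(i)] $\|\wh\Pi-\Pi\|_F=O_P(p^{3/2}\delta)$, so
$\wh\Pi\succeq(\lambda/2)I$ with probability tending to one.
\item[(ii)] $\sum_{l=1}^p\|\wh B_l-B_l\|_F=O_P(p^2\delta)=o_P(1)$.
\item[(iii)] $\wh\Sigma_e\pto\Sigma_e$ and $\max_t\|\wt e_t\|=o_P(\sqrt T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting the sample mean from $x_t$ preserves \eqref{close}, since
$T^{-1}\sum f_t=O_P(T^{-1/2})$. For given coefficients it also leaves the centered
residuals unchanged. So it suffices to treat autocovariances without mean
correction.

(i) By Cauchy--Schwarz and \eqref{close}, $\wh\Gamma(k)$ differs from
$(T-k)^{-1}\sum_{t=1}^{T-k}f_{t+k}f_t^\top$ by $O_P(\delta+p/T)=O_P(\delta)$,
uniformly in $0\le k\le p$. By \eqref{mom}, the latter average has mean squared
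distance at most $Cp/T$ from $\Gamma(k)$. Summing squares over the $(p+1)^2$
blocks proves (i).

(ii) Block $0$ of $\Delta=\wh B-B$ is zero, so the Yule--Walker equations give
$B\Pi\Delta^\top=\wh B\wh\Pi\Delta^\top=0$. Therefore
$\Delta\wh\Pi\Delta^\top=B(\Pi-\wh\Pi)\Delta^\top$, and taking traces gives
\[
(\lambda/2)\|\Delta\|_F^2\le\|B\|_F\,\|\wh\Pi-\Pi\|\,\|\Delta\|_F .
\]
Now use (i), \eqref{basic} and $\sum_l\|\Delta_l\|_F\le\sqrt p\,\|\Delta\|_F$.

(iii) Write
\[
\wh e_t-e_t=\sum_{l=1}^p\Delta_lx_{t-l}
+\sum_{l=0}^pB_l(x_{t-l}-f_{t-l})+(e_{t,p}-e_t).
\]
By Minkowski's inequality, (ii), \eqref{close}, \eqref{basic} and \eqref{proj}, the
three terms have root mean squares over $p<t\le T$ of orders $o_P(1)$,
$O_P(\sqrt p\,\delta)$ and $o_P(1)$. Thus $\sum_t\|\wh e_t-e_t\|^2=o_P(T)$.

As a stationary function of the mixing sequence $\{f_t\}$, the sequence $\{e_t\}$
is ergodic. Its empirical mean and second moment therefore converge to $0$ and
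$\Sigma_e$. Moreover, for every $\eta>0$,
\[
\PP\Big(\max_{t\le T}\|e_t\|>\eta\sqrt T\Big)
\le\eta^{-2}\,\E\|e_0\|^2\mathbf 1\{\|e_0\|>\eta\sqrt T\}\to0 .
\]
The bound $\sum_t\|\wh e_t-e_t\|^2=o_P(T)$ transfers these three properties to
$\{\wh e_t\}$, which proves (iii).
\end{proof}

\begin{lemma}\label{lem:var}
With probability tending to one the fitted autoregression is causal, and its
bootstrap series satisfies
$\max_{1\le t\le T}\E^*\|x_t^*-\E^*x_t^*\|^2=O_P(1)$.
\end{lemma}

\begin{proof}
Fix data for which $\wh\Pi\succeq(\lambda/2)I$. Let $F$ be the $rp\times rp$
companion matrix of the fit, let $J=(I_r,0,\dots,0)^\top$, and let $V$ be the
leading $rp\times rp$ submatrix of $\wh\Pi$. Put
$S=\wh B\wh\Pi\wh B^\top\succeq(\lambda/2)I_r$.

Take a stacked random vector $(v_0,\dots,v_p)$ with covariance $\wh\Pi$. Then
$\varepsilon=\sum_l\wh B_lv_l$ has covariance $S$, and by the Yule--Walker
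equations it is uncorrelated with $v_1,\dots,v_p$. Also
$(v_0,\dots,v_{p-1})=F(v_1,\dots,v_p)+J\varepsilon$. Both stacked vectors in this
equation have covariance $V$, because $\wh\Pi$ is block Toeplitz. Hence
\begin{equation}\label{lyap}
V=FVF^\top+JSJ^\top,\qquad\text{and by iteration}\qquad
\sum_{j\ge0}F^jJSJ^\top(F^j)^\top\preceq V .
\end{equation}
In particular $F^jJ\to0$. The columns of $J,FJ,\dots,F^{p-1}J$ span
$\mathbb R^{rp}$, so $F^j\to0$ and the fit is causal.

With $\Psi_j=J^\top F^jJ$, the trace of the leading block in \eqref{lyap} gives
$\sum_j\|\Psi_j\|_F^2\le(2/\lambda)\tr\wh\Gamma(0)$. Under the conventions of
Remark~\ref{rem:conv}, $x_t^*-\E^*x_t^*$ is the series
$\sum_{j\ge0}\Psi_je^*_{t-j}$ or a partial sum of it, possibly empty. Its terms are
independent and centered, so
\[
\E^*\|x_t^*-\E^*x_t^*\|^2
\le(2/\lambda)\,\|\wh\Sigma_e\|\tr\wh\Gamma(0)=O_P(1)
\]
by Lemma~\ref{lem:fit}.
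\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Bai and Ng(2002)]{baing}
Bai, J. and Ng, S. (2002), `Determining the number of factors in approximate
factor models', \emph{Econometrica} \textbf{70}, 191--221.

\bibitem[Baxter(1962)]{baxter}
Baxter, G. (1962), `An asymptotic result for the finite predictor',
\emph{Mathematica Scandinavica} \textbf{10}, 137--144.

\bibitem[Berk(1974)]{berk}
Berk, K.~N. (1974), `Consistent autoregressive spectral estimates',
\emph{Annals of Statistics} \textbf{2}, 489--502.

\bibitem[Bi et~al.(2021)]{bsyz}
Bi, D., Shang, H.~L., Yang, Y. and Zhu, H. (2021), `AR-sieve bootstrap for
high-dimensional time series', arXiv:2112.00414. Numbering follows the revised
version; its Theorem~4.1 is Theorem~4.2 of the first version.

\bibitem[Billingsley(1968)]{billingsley}
Billingsley, P. (1968), \emph{Convergence of Probability Measures}, Wiley, New
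York.

\bibitem[Brockwell and Davis(1991)]{bd}
Brockwell, P.~J. and Davis, R.~A. (1991), \emph{Time Series: Theory and Methods},
2nd edn, Springer, New York.

\bibitem[B\"uhlmann(1997)]{buhlmann}
B\"uhlmann, P. (1997), `Sieve bootstrap for time series', \emph{Bernoulli}
\textbf{3}, 123--148.

\bibitem[den Haan and Levin(2000)]{dhl}
den Haan, W.~J. and Levin, A.~T. (2000), `Robust covariance matrix estimation
with data-dependent VAR prewhitening order', NBER Technical Working Paper 255.

\bibitem[Efron(1979)]{efron}
Efron, B. (1979), `Bootstrap methods: another look at the jackknife',
\emph{Annals of Statistics} \textbf{7}, 1--26.

\bibitem[Feller(1971)]{feller}
Feller, W. (1971), \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd edn, Wiley, New York.

\bibitem[Ibragimov(1962)]{ibragimov}
Ibragimov, I.~A. (1962), `Some limit theorems for stationary processes',
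\emph{Theory of Probability and Its Applications} \textbf{7}, 349--382.

\bibitem[Kreiss(1988)]{kreiss}
Kreiss, J.-P. (1988), \emph{Asymptotic Statistical Inference for a Class of
Stochastic Processes}, Habilitationsschrift, Universit\"at Hamburg.

\bibitem[Kreiss et~al.(2011)]{kpp}
Kreiss, J.-P., Paparoditis, E. and Politis, D.~N. (2011), `On the range of
validity of the autoregressive sieve bootstrap', \emph{Annals of Statistics}
\textbf{39}, 2103--2130.

\bibitem[Lam et~al.(2011)]{lyb}
Lam, C., Yao, Q. and Bathia, N. (2011), `Estimation of latent factors for
high-dimensional time series', \emph{Biometrika} \textbf{98}, 901--918.

\bibitem[Meyer and Kreiss(2015)]{mk}
Meyer, M. and Kreiss, J.-P. (2015), `On the vector autoregressive sieve
bootstrap', \emph{Journal of Time Series Analysis} \textbf{36}, 377--397.

\bibitem[Paparoditis(2018)]{papa}
Paparoditis, E. (2018), `Sieve bootstrap for functional time series',
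\emph{Annals of Statistics} \textbf{46}, 3510--3538.

\bibitem[Park(2002)]{park}
Park, J.~Y. (2002), `An invariance principle for sieve bootstrap in time series',
\emph{Econometric Theory} \textbf{18}, 469--490.

\bibitem[Phillips and Solo(1992)]{ps}
Phillips, P.~C.~B. and Solo, V. (1992), `Asymptotics for linear processes',
\emph{Annals of Statistics} \textbf{20}, 971--1001.

\bibitem[Simon(2005)]{simon}
Simon, B. (2005), \emph{Orthogonal Polynomials on the Unit Circle, Part 1},
American Mathematical Society, Providence.

\bibitem[Whittle(1963)]{whittle}
Whittle, P. (1963), `On the fitting of multivariate autoregressions, and the
approximate canonical factorization of a spectral density matrix',
\emph{Biometrika} \textbf{50}, 129--134.

\end{thebibliography}

\end{document}
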